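# Performance of Dynamic Programming for Revenue Management with a Wrong Demand Forecast

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study network revenue management (RM) with finitely many request types, forecast rates bounded away from zero, and a deterministic linear program (LP) whose solution is unique, though possibly degenerate, for all demands near the forecast. A seller solves the dynamic program for her forecast and never revises it. The true rates may vary over time and depend on past demand. We prove that if their relative distance from the forecast is at most $\epsilon$, and $\epsilon$ is below an instance-dependent constant, then she loses $O(\epsilon)$ against the optimal control that knows the true demand law. This bound is on total revenue and does not grow with the horizon or the capacities.

For generic fares, a stationary forecast, and capacities proportional to the horizon $T$, we then identify the exact error level $\epsilon^*$ that can be withstood. Suppose that demands are independent and their rates drift by at most $\nu$ per period. Below $\epsilon^*$, at most one re-estimation achieves loss $O(\min\{\epsilon,\ \nu^{1/3}+T^{-1/2}\})$, and a single-leg example shows that this order cannot be improved in general. Above $\epsilon^*$, every control has worst-case loss $\Omega(T)$ once $\nu T$ exceeds a constant.

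*Subject classifications:* Inventory/production: revenue management; sensitivity analysis. Dynamic programming: applications.

## 1. Introduction

An RM control is computed from a forecast, and the forecast is wrong. If demand rates are off by a fraction $\epsilon$ over $T$ periods, then expected demand and the optimal revenue can both be misjudged by order $\epsilon T$. What matters to the seller is how much of this error passes into her decisions. This paper shows that, for the optimal control and small errors, almost none of it does.

Jasin (2015) observed that inventory feedback can absorb forecast error. He studied *Probabilistic Allocation Control* under a nondegenerate LP with a unique solution. With a frozen forecast, frequent re-optimization reduces the effect of the error from $O(\epsilon T)$ to $O(\epsilon^2T)$. With re-estimation as well, the loss is $O(\log^2T)$. He closed with three questions: how robust are more sophisticated controls, such as dynamic bid prices; how should prior knowledge be combined with new data; and what can be achieved when rates change gradually?

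Later work concentrated on heuristics with bounded loss. For known rates, Arlotto and Gurvich (2019), Bumpensanti and Wang (2020), and Vera and Banerjee (2021) obtained $O(1)$ loss without nondegeneracy. For unknown stationary rates, Chen et al. (2024) obtained $O(1)$ loss with nondegeneracy, and Xie et al. (2026) and Li et al. (2024) obtained it without. Li and Zhang (2026) do so without solving LPs and cover some nonstationary models. For general request distributions, Jiang et al. (2025) bound the loss by order $\sqrt T$ plus the cumulative forecast error.

The arguments of Vera and Banerjee (2021) and Banerjee and Freund (2025) only need the remaining demand to be predicted within a small multiple of the remaining time. Thus, *bounded* loss of a suitable heuristic under a small forecast error is implicit in their work. These bounds do not tend to zero with the error, however, and they do not apply to the dynamic program. The heuristics keep a safety margin by design. The dynamic program optimizes for the forecast alone, and there is no evident reason for it to keep one.

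We ask what the dynamic program loses when its input is wrong, and how wrong the input can be before no control can cope. Loss is measured against the optimal nonanticipating control that knows the true demand law. We assume that forecast rates are bounded away from zero and that the LP solution is unique near the forecast.

1. For errors below a constant, the dynamic program with a frozen forecast loses at most $M\sum_t\epsilon_te^{-c(T-t)}$, where $\epsilon_t$ is the error in period $t$ (Theorem 1). In particular, it loses $O(\epsilon)$ uniformly in $T$. This answers Jasin's first question for the exact control that dynamic bid prices approximate.
2. For generic fares, a stationary forecast, and independent demands with drifting rates, an explicit LP condition determines a critical error $\epsilon^*$ (Theorem 2). Below it, the forecast and one re-estimation give loss $O(T^{-1/2})$ for constant rates and $O(T^{-1/3})$ for rates that are Lipschitz in $t/T$. Above it, a sufficiently large Lipschitz constant forces linear loss. This addresses the other two questions.
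3. On a single-leg instance, the orders $\epsilon$, $T^{-1/2}$, and $T^{-1/3}$ are optimal and $\epsilon^*=1/2$ (Theorem 3).

To our knowledge, these are the first bounds on the total cost of forecast error in network RM that both are free of the horizon and vanish with the error.

Our analysis borrows from Vera and Banerjee (2021) and Banerjee and Freund (2025) the idea that an action is safe when the LP plans to use it often. Xie et al. (2026) show that a delayed heuristic approaches the hindsight optimum exponentially fast in the length of the delay. Our Proposition 2 is related, but concerns the value of a one-period delay to the *optimal* control as a function of the remaining time. Protecting against an interval of demands, as we do in §4, is familiar from robust RM (Lan et al. 2008, Perakis and Roels 2010).

Section 2 gives the model, and §§3–4 give the main results. Section 5 treats the example and §6 concludes. Proofs are in the appendix.

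## 2. Model

### 2.1. The Setting

There are $T$ periods, a capacity vector $C\ge0$, and $n$ request types. One type $J_t$ is observed in period $t$. If periods can be empty, "no customer" counts as a type.

Type $j$ has a set $\mathcal A_j$ of at most $q$ actions, and $\mathcal A$ is the disjoint union of these sets. Action $a$ earns a fare $f_a\in[0,1]$ and consumes the resource vector $A^a\ge0$, which is a column of the matrix $A$. Each type has a *rejection* action that earns and consumes nothing. In the standard model, each product has one other action, acceptance. Larger action sets cover matching and order fulfillment.

Let $(Bx)_j=\sum_{a\in\mathcal A_j}x_a$. We call $(A,B,f)$ the *network*. A *plan* is a vector $y\in\mathbb Z_+^{\mathcal A}$ with $Ay\le C$. Time $t$ is the end of period $t$, $e_i$ is a unit vector, and $\|\cdot\|$ is the $\ell_1$ norm. We write:

- $\Im_t$ for the information at time $t$, which includes $J_1,\dots,J_t$;
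- $\lambda_t$ for the conditional law of $J_t$ given $\Im_{t-1}$, that is, the true rates;
- $N(t)=\sum_{u\le t}e_{J_u}$ for cumulative demand;
- $y^\pi(t)$ for the plan that counts the actions taken by control $\pi$ up to time $t$, so that $By^\pi(t)=N(t)$.

Demand and information are not affected by the seller's actions. Demands need not be independent or stationary.

The *forecast* is a deterministic sequence of probability vectors $\hat\lambda_1,\dots,\hat\lambda_T$, and $\hat\Lambda(t)=\sum_{u>t}\hat\lambda_u$. Its *errors* are deterministic numbers $\epsilon_t$ such that, almost surely,

$$|\lambda_{t,j}-\hat\lambda_{t,j}|\le\epsilon_t\hat\lambda_{t,j}\quad\text{for all }j.$$

We put $S_t=\sum_{u>t}\epsilon_u$.

### 2.2. The Stochastic and Deterministic Formulations

Let $V_{\rm opt}=\sup_\pi\mathbf E[f'y^\pi(T)]$, where the supremum is over controls whose action in period $t$ is $\Im_t$-measurable. Define

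$$\mathrm{Loss}(\pi)=V_{\rm opt}-\mathbf E[f'y^\pi(T)].$$

All expectations here use the true law. If rates are driven by a hidden process, the benchmark may be told its entire path at time 0.

For a demand vector $d\ge0$, the deterministic LP is

$$\mathbf{DLP}[d]:\qquad V(d)=\max\{f'x:\ Ax\le C,\ Bx=d,\ x\ge0\}.$$

We call $d$ *regular* if this LP has a unique optimal solution, and denote that solution by $x(d)$.

**Assumption 1.** $\hat\lambda_{t,j}\ge\mu>0$ for all $t$ and $j$.

**Assumption 2.** For some $\rho>0$, every $d\ge0$ with $\|d-\hat\Lambda(0)\|\le\rho T$ is regular.

Assumption 2 allows degeneracy. It holds in each of the following cases.

- The forecast LP is nondegenerate with a unique solution, and capacities and demands are scaled proportionally, as in Jasin (2015). These properties survive small changes in $d/T$.
- The fares are *generic*, meaning that every $d$ is regular for every $C$. Almost every fare vector is generic. Indeed, the edges of the feasible polytopes have only finitely many possible directions, and it suffices that $f$ be orthogonal to none of them.

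### 2.3. The Forecast-Optimal Control

For every plan $y$, set $U_T(y)=f'y$ and

$$U_t(y)=\sum_j\hat\lambda_{t+1,j}\max_{a\in\mathcal A_j}U_{t+1}(y+e_a).\tag{1}$$

Such maxima range over actions for which $y+e_a$ is a plan. Thus, $U_t(y)$ is the revenue already earned plus the optimal future revenue under the *forecast law*, in which demands are independent with rates $\hat\lambda_u$. The difference $U_t(y)-f'y$ lies in $[0,T-t]$ and is a nondecreasing function of the remaining capacity.

**Definition 1 (Forecast-Optimal Control, FOC).** In period $t$, take any $a\in\mathcal A_{J_t}$ that maximizes $U_t(y(t-1)+e_a)$.

This is the usual dynamic programming table, indexed by time and remaining capacity. It is computed before selling starts and never changed. Below, $M$ and $c$ denote positive constants whose values may vary between statements.

## 3. The Impact of Forecast Errors Without Re-Estimation

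**Theorem 1.** *Under Assumptions 1 and 2, there are $\epsilon_0,c,M>0$, depending only on the network, $\mu$, and $\rho$, with the following property. For every $T$, every $C$, and every demand process with $S_t\le\epsilon_0(T-t)$ for all $0\le t<T$,*

$$\mathrm{Loss}(\mathrm{FOC})\le M\sum_{t=1}^T\epsilon_te^{-c(T-t)}.$$

*In particular, if $\epsilon_t\le\epsilon\le\epsilon_0$ for all $t$, the loss is at most $M\epsilon/(1-e^{-c})$.*

The theorem separates two uses of a forecast. For most of the horizon, it only needs to be roughly right. Further accuracy is valuable only for the last few periods. The errors may all have the same sign, so the result does not rely on cancellation.

In the setting of Jasin (2015), the LP value exceeds $V_{\rm opt}$ by $O(1)$ (Jasin and Kumar 2012). For any fixed small error, FOC therefore has $O(1)$ loss in his measure as well, compared with his bound of $O(1+\epsilon^2T)$.

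The usual perturbation argument for dynamic programs compares the value of a policy under two models (Kearns and Singh 2002). It cannot give Theorem 1, because these values can differ by order $\epsilon T$. We instead compare all controls with a seller who may revise her past decisions. Define

$$W_t(N)=\max\{U_t(y):\ y\text{ is a plan},\ By=N\},$$

$$\delta_t(N)=\sum_j\hat\lambda_{t+1,j}W_{t+1}(N+e_j)-W_t(N).$$

Under the forecast law, $W_t$ is the value of making one complete revision at time $t$, and $\delta_t$ is the gain from postponing it by one period. For a control $\pi$, let

$$G^\pi_t=W_t(N(t))-U_t(y^\pi(t))\ge0.$$

**Proposition 1.** *Let $\hat\pi$ act arbitrarily up to time $t_0$ and follow FOC afterward. For every control $\pi$,*

$$\mathbf E\big[f'y^\pi(T)-f'y^{\hat\pi}(T)\mid\Im_{t_0}\big]\le e^{S_{t_0}}G^{\hat\pi}_{t_0}+2\sum_{t=t_0}^{T-1}S_te^{S_t}\,\mathbf E\big[\delta_t(N(t))\mid\Im_{t_0}\big].$$

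*This requires neither assumption. The forecast and errors for periods after $t_0$ may be $\Im_{t_0}$-measurable.*

The weights in Proposition 1 grow exponentially in the remaining time, at a rate given by the error. The next result shows that $\delta_t$ decays at a fixed exponential rate, which dominates when the error is small.

**Proposition 2.** *Under Assumption 1, there are $c,M>0$, depending only on the network and $\mu$, such that $\delta_t(N)\le Me^{-c(T-t)}$ whenever $N+\hat\Lambda(t)$ is regular.*

The proof does not describe the decision regions of the dynamic program. It shows that the dynamic program, started from a good plan, is overwhelmingly likely to use each action that the LP still needs many times. A past decision can then be exchanged with that future one at almost no cost.

**Corollary 1.** *Suppose that demands are i.i.d. with law $\lambda$, and that Assumptions 1 and 2 hold with $\lambda$ in place of the forecast. Compute FOC from the empirical law of $r$ independent historical observations. Its expected loss is at most $M(r^{-1/2}+Te^{-cr})$.*

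Thus, a large enough multiple of $\log T$ observations makes the total loss tend to zero.

## 4. The Impact of One Re-Estimation and the Critical Error

Theorem 1 leaves open how large an error can be tolerated, and how much can be gained by watching demand. In this section, fares are generic, $C=bT$ for a fixed vector $b$, and the forecast is a fixed probability vector $\hat\lambda$ with entries at least $\mu$.

For $\epsilon\in[0,1)$, let $\mathcal U_\epsilon$ be the set of probability vectors $\lambda$ with $|\lambda_j-\hat\lambda_j|\le\epsilon\hat\lambda_j$ for all $j$. For $\nu\in[0,2]$, let $\mathcal P(\epsilon,\nu)$ consist of all independent demand sequences whose deterministic rates satisfy

$$\lambda_t\in\mathcal U_\epsilon,\qquad\|\lambda_{t+1}-\lambda_t\|\le\nu.$$

Here $\nu=0$ means constant rates and $\nu=2$ permits arbitrary changes. The *minimax loss* is

$$\mathcal L_T(\epsilon,\nu)=\inf_\pi\ \sup_{\mathcal P(\epsilon,\nu)}\mathrm{Loss}(\pi).$$

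The control knows $\hat\lambda$, $\epsilon$, and $\nu$, observes all requests, and may randomize. It is not told the true rates.

Write $\bar x(\lambda)=x(T\lambda)/T$, which does not depend on $T$. We call $\epsilon$ *tolerable* if

$$\sum_{a\in\mathcal A_j}\ \min_{\lambda\in\mathcal U_\epsilon}\bar x_a\big(\alpha\lambda^\circ+(1-\alpha)\lambda\big)\ \ge\ \alpha\lambda^\circ_j\tag{2}$$

for all $j$, $\alpha\in[0,1]$, and $\lambda^\circ\in\mathcal U_\epsilon$. Let $\epsilon^*$ be the supremum of the tolerable values in $[0,1)$.

To read (2), suppose that a fraction $\alpha$ of the horizon has passed with rates $\lambda^\circ$. Each minimum is the amount of one action that the LP wants under *every* remaining scenario. The condition says that these amounts suffice to handle the requests already seen.

**Theorem 2.** *In the setting of this section, $\epsilon^*>0$, and the following hold.*

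*(i) For every $\bar\epsilon\in(0,\epsilon^*)$, there is $M$ such that, for all $T$, $\epsilon\le\bar\epsilon$, and $\nu\in[0,2]$,*

$$\mathcal L_T(\epsilon,\nu)\le M\min\{\epsilon,\ \nu^{1/3}+T^{-1/2}\}.$$

*A control with at most one re-estimation attains this bound.*

*(ii) For every $\epsilon\in(\epsilon^*,1)$, there are $c,M>0$ such that $\mathcal L_T(\epsilon,\nu)\ge cT$ whenever $T\ge M$ and $\nu\ge M/T$.*

For rates that are Lipschitz in $t/T$ with a large enough constant, the minimax loss therefore jumps from vanishing to linear at $\epsilon^*$. We make no claim at $\epsilon^*$ itself.

The bound $M\epsilon$ in (i) comes from FOC when $\epsilon$ is small. The other bound comes from the following control. Choose $\bar\epsilon<\epsilon'<\epsilon''<1$ with $\epsilon''$ tolerable. For a large constant $K_1$, set

$$w=\lceil\min\{T/4,\ \nu^{-2/3}\}\rceil,\qquad K=\lceil K_1\log(w+2)\rceil,\qquad t_0=T-K.$$

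**Guarded control with one re-estimation**

1. In each period $t\le t_0$:
   - For $a\in\mathcal A_{J_t}$, compute $\ell_a(t)=\min_{\lambda\in\mathcal U_{\epsilon'}}x_a\big(N(t)+(T-t)\lambda\big)$.
   - Take an action maximizing $\ell_a(t)-y_a(t-1)$. Reject if it does not fit.
2. At time $t_0$, compute the empirical law $\tilde\lambda$ of the last $w$ requests.
3. In the last $K$ periods, apply FOC with the stationary forecast $\tilde\lambda$.

**Remark 1 (Prior Knowledge and New Data).** Step 1 uses observed demand only to account for the past. Its view of the future comes entirely from the prior forecast. New data are used for prediction once, just before the periods in which accuracy matters. The window $w$ makes the standard trade-off between sampling noise and drift.

**Remark 2 (Computation).** The dynamic program in Step 3 has only $O(\log T)$ periods. Step 1 minimizes a piecewise linear function over a polytope, which takes a bounded number of LPs on a fixed network. We do not claim running time polynomial in the network size.

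## 5. A Single-Leg Example

Consider one resource with $C=T/2$ and $T$ even. There are three types: a high-fare customer paying $1$, a low-fare customer paying $1/2$, and no customer. Each sale uses one unit. The forecast is $\hat\lambda=(1/3,1/3,1/3)$. These fares are generic.

**Theorem 3.** *In this example, $\epsilon^*=1/2$. Moreover, there is $c>0$ such that, for all even $T\ge112$, $\epsilon\in[0,1)$, and $\nu\in[0,2]$,*

$$\mathcal L_T(\epsilon,\nu)\ge c\min\{\epsilon,\ \nu^{1/3}+T^{-1/2}\}.$$

Hence, the order in Theorem 2(i) is exact here for any fixed error bound below 50%. Taking $\nu=2$ shows that no control, however often it re-estimates, can improve on the order $\epsilon$ that FOC attains with a frozen forecast.

## 6. Closing Remarks

Under Assumptions 1 and 2, solving the wrong dynamic program costs an amount proportional to a small forecast error, regardless of the scale of the problem. With generic fares, a stationary forecast, and gradual drift, one re-estimation makes the loss vanish at every error level below an exact threshold.

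The results have limits. The constants depend on the network and on $\mu$, and $\epsilon_0$ may be very small on a large network. We do not know whether Theorem 1 survives multiple LP optima, or how close the tolerance of FOC itself is to $\epsilon^*$. Finally, Proposition 1 uses the fact that all controls face the same requests. Models with customer choice would need a further idea.

## Appendix. Proofs

### A.1. Preliminaries

Applying the Azuma–Hoeffding inequality to each coordinate gives, for any block $I$ of at most $s$ periods,

$$\mathbf P\Big(\Big\|\sum_{u\in I}(e_{J_u}-\lambda_u)\Big\|>z\Big)\le2n\exp\Big(-\frac{z^2}{2n^2s}\Big).\tag{3}$$

We also use Hoffman's (1952) theorem. It states that the distance from a point to a nonempty polyhedron $\{x:Qx\le h\}$ is at most $\|(Qx-h)^+\|$ times a constant that depends only on $Q$.

**Lemma 1.** *There is $\kappa\ge1$, depending only on the network, such that the following hold.*

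*(a) $V$ is nondecreasing and $|V(d)-V(\tilde d)|\le\|d-\tilde d\|$.*

*(b) If $d$ is regular, $x\ge0$, and $Ax\le C$, then*

$$\|x-x(d)\|\le\kappa\big[\|Bx-d\|+(V(d)-f'x)^+\big].$$

*In particular, $\|x(d)-x(\tilde d)\|\le2\kappa\|d-\tilde d\|$ for regular $d$ and $\tilde d$.*

*(c) If $d$ is regular and the current plan satisfies $y\le x(d)$, then some control ends with total revenue at least $V(d)-|\mathcal A|-\|d-By-D\|$ on every path, where $D$ is the remaining demand.*

*Proof.* For (a), assign extra demand to rejection, and remove excess allocation at a cost of at most one per unit. For (b), apply Hoffman's theorem to the constraints of $\mathbf{DLP}[d]$ together with $f'x\ge V(d)$. The last claim of (b) then follows from (a).

For (c), give action $a$ the quota $\lfloor x_a(d)-y_a\rfloor$. Serve each request by any action with unused quota, and reject it if there is none. Total consumption never exceeds $Ax(d)$. Rounding costs at most $|\mathcal A|$, and the unused quotas of type $j$ sum to at most $(d-By-D)_j^+$. ∎

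We will also need

$$0\le\delta_t(N)\le T-t.\tag{4}$$

For the first inequality, apply (1) to a plan attaining $W_t(N)$, and use $U_{t+1}(y+e_a)\le W_{t+1}(N+e_j)$ for $a\in\mathcal A_j$. For the second, note that $W_t(N)\ge W_T(N)$ and

$$W_{t+1}(N+e_j)\le W_T(N+e_j)+T-t-1\le W_T(N)+T-t.$$

### A.2. Proof of Proposition 1

Fix a control $\pi$ and a time $t\ge t_0$. Define the $\Im_t$-measurable numbers

$$g_j=W_{t+1}(N(t)+e_j)-\max_{a\in\mathcal A_j}U_{t+1}(y^\pi(t)+e_a).$$

They are nonnegative. By (1),

$$\sum_j\hat\lambda_{t+1,j}\,g_j=G_t^\pi+\delta_t(N(t)).$$

Every control satisfies $G^\pi_{t+1}\ge g_{J_{t+1}}$, with equality if it follows FOC in period $t+1$. Because $g_j\ge0$, replacing the forecast by the true rates changes this weighted sum by a factor between $(1-\epsilon_{t+1})^+$ and $1+\epsilon_{t+1}$. Therefore,

$$\mathbf E[G^\pi_{t+1}\mid\Im_t]\ge(1-\epsilon_{t+1})^+\big(G_t^\pi+\delta_t(N(t))\big),$$

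$$\mathbf E[G^{\hat\pi}_{t+1}\mid\Im_t]\le(1+\epsilon_{t+1})\big(G_t^{\hat\pi}+\delta_t(N(t))\big).$$

Let $\bar\delta_t=\mathbf E[\delta_t(N(t))\mid\Im_{t_0}]\ge0$. This quantity is the same for both controls. Iterate the two inequalities, using $\prod_{u>t}(1-\epsilon_u)^+\ge1-S_t$ and $\prod_{u>t}(1+\epsilon_u)\le e^{S_t}$. We obtain

$$\mathbf E[G_T^\pi\mid\Im_{t_0}]\ge\sum_{t=t_0}^{T-1}(1-S_t)\bar\delta_t,\qquad \mathbf E[G_T^{\hat\pi}\mid\Im_{t_0}]\le e^{S_{t_0}}G_{t_0}^{\hat\pi}+\sum_{t=t_0}^{T-1}e^{S_t}\bar\delta_t.$$

Finally, $G_T^{\hat\pi}-G_T^\pi=f'y^\pi(T)-f'y^{\hat\pi}(T)$ and $e^S-1+S\le2Se^S$ for $S\ge0$. Subtraction gives the result. ∎

### A.3. Proof of Proposition 2

For regular $d$, call a plan $y$ *$h$-slack for $d$* if $y_a\le(x_a(d)-h)^+$ for every $a$. Each action that such a plan has used is still wanted by the LP at least $h$ more times. The key lemma says that revising a slack plan is almost worthless.

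**Lemma 2.** *For each $\eta\in(0,1]$, there are $\beta,c,M>0$, depending only on $\eta$ and the network, such that the following holds for every forecast. Let $s=T-t\ge1$, let $d$ be regular, and suppose that $\|N+\hat\Lambda(t)-d\|\le\beta s$. If $y^\circ$ is $\eta s$-slack for $d$ and $By^\circ=N$, then*

$$W_t(N)-U_t(y^\circ)\le Me^{-cs}.$$

*Proof.* All probabilities in this proof use the forecast law. Set

$$\beta=\frac{\eta}{8\kappa},\qquad p_s=(2n+1)\exp\Big(-\frac{\beta^2s}{2n^2}\Big).$$

Since $y^\circ\le x(d)$, we have $N\le d$ and $\|x(d)-y^\circ\|=\|d-N\|\le2s$. Hence, $W_t(N)\le V(d)+s$ and $U_t(y^\circ)\ge V(d)-2s$. The difference is at most $3s$, so we may assume that $s$ exceeds any given constant.

*Step 1: Concentration.* Run FOC from a plan $y$ at time $t$, and let $X$ be its final plan. By (1), $U_u(y(u))$ is a martingale that ends at $f'X$.

For any plan $z$ and type $j$,

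$$U_{u+1}(z)\le\max_{a\in\mathcal A_j}U_{u+1}(z+e_a)\le U_{u+1}(z)+1.$$

The left inequality holds because rejection is available. The right holds because an action earns at most one and does not increase capacity. The martingale increments are thus bounded by one. By Azuma–Hoeffding and (3), with probability at least $1-p_s$,

$$f'X\ge U_t(y)-\beta s,\qquad\|BX-By-\hat\Lambda(t)\|\le\beta s.\tag{5}$$

*Step 2: One exchange.* Let $y$ be a plan with $By=N$ and $U_t(y)\ge V(d)-3\beta s$. Let $a\ne a'$ be actions of the same type with $y_a\le x_a(d)-\eta s$ and $y_{a'}\ge1$. We claim that $y^+=y+e_a-e_{a'}$ is a plan and

$$U_t(y^+)\ge U_t(y)-(s+1)p_s.\tag{6}$$

On the event (5), we have $\|BX-d\|\le2\beta s$ and $V(d)-f'X\le4\beta s$. Lemma 1(b) gives

$$\|X-x(d)\|\le6\kappa\beta s<\eta s.$$

Hence, $X_a>y_a$: FOC takes action $a$ at least once after time $t$. Since $p_s<1$, some such $X$ exists. As $0\le y^+\le X$, the vector $y^+$ is a plan.

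Starting from $y^+$, simulate FOC started from $y$ on the same requests. Copy its actions, except that its first use of $a$ is replaced by $a'$. Reject whenever the prescribed action does not fit.

Consider a path on which the simulated control uses $a$. Before that first use, our counts equal its counts plus $e_a-e_{a'}$, and are at most $X$. From that use onward, the counts agree. All prescribed actions therefore fit, and we also end at $X$.

On any other path, we end with revenue at least $f'y-1\ge f'X-s-1$. These paths have probability at most $p_s$, which proves (6).

*Step 3: Repeated exchanges.* The remaining demand $D$ satisfies $\mathbf E\|D-\hat\Lambda(t)\|\le\sqrt{ns}$. Lemma 1(c) gives, for large $s$,

$$W_t(N)\ge U_t(y^\circ)\ge V(d)-|\mathcal A|-\beta s-\sqrt{ns}\ge V(d)-2\beta s.$$

Start with a plan $y$ attaining $W_t(N)$. Then $f'y\ge U_t(y)-s\ge V(d)-2s$. Lemma 1(b) yields $\|y-x(d)\|\le4\kappa s$, and hence $\|y-y^\circ\|\le6\kappa s$.

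As long as $y\ne y^\circ$, the equality $By=By^\circ$ provides actions $a,a'$ of one type with $y_a<y_a^\circ$ and $y_{a'}>y_{a'}^\circ$. Since $y_a^\circ\ge1$, slackness implies $y_a<x_a(d)-\eta s$. Apply the exchange of Step 2, which reduces $\|y-y^\circ\|$ by two.

At most $3\kappa s$ exchanges are needed. Their total cost is at most $3\kappa s(s+1)p_s$, which is below $\beta s$ for large $s$. By induction, the hypothesis $U_t(y)\ge V(d)-3\beta s$ holds at every exchange. We conclude that

$$W_t(N)-U_t(y^\circ)\le3\kappa s(s+1)p_s\le Me^{-cs}.\qquad∎$$

*Proof of Proposition 2.* By (4), we may assume that $s=T-t$ is large. Put

$$d=N+\hat\Lambda(t),\qquad\eta=\frac{\mu}{2q},\qquad z_a=\lfloor(x_a(d)-\eta s)^+\rfloor.$$

For every $j$,

$$(Bz)_j\ge d_j-q(\eta s+1)\ge N_j+\mu s/2-q\ge N_j+1.$$

We can thus choose an integer vector $0\le y\le z$ with $By=N$ and, for each $j$, an action $a(j)\in\mathcal A_j$ with $y+e_{a(j)}\le z$.

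Each $y+e_{a(j)}$ is a plan, because $z\le x(d)$, and is $\eta(s-1)$-slack for $d$. Also,

$$\|N+e_j+\hat\Lambda(t+1)-d\|\le2\le\beta(s-1).$$

Equation (1) and Lemma 2 at time $t+1$ now give

$$W_t(N)\ge\sum_j\hat\lambda_{t+1,j}U_{t+1}(y+e_{a(j)})\ge\sum_j\hat\lambda_{t+1,j}W_{t+1}(N+e_j)-Me^{-c(s-1)}.\qquad∎$$

### A.4. Proofs of Theorem 1 and Corollary 1

Suppose that $\epsilon_0\le\rho/2$. Since $\|\lambda_u-\hat\lambda_u\|\le\epsilon_u$ and $S_0\le\epsilon_0T$,

$$\|N(t)+\hat\Lambda(t)-\hat\Lambda(0)\|\le\Big\|\sum_{u\le t}(e_{J_u}-\lambda_u)\Big\|+\frac{\rho T}{2}.$$

By (3) and Assumption 2, the vector $N(t)+\hat\Lambda(t)$ is regular except with probability $2ne^{-\rho^2T/(8n^2)}$. Use Proposition 2 when it is regular and (4) otherwise. This gives

$$\mathbf E[\delta_t(N(t))]\le M_1e^{-2c_1(T-t)},$$

where $M_1$ and $c_1$ depend only on the network, $\mu$, and $\rho$.

Set $\epsilon_0=\min\{\rho/2,c_1\}$. Apply Proposition 1 with $t_0=0$, where $G_0=0$:

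$$\mathrm{Loss}(\mathrm{FOC})\le2M_1\sum_{t<T}S_te^{-c_1(T-t)}\le\frac{2M_1}{e^{c_1}-1}\sum_{u=1}^T\epsilon_ue^{-c_1(T-u)}.$$

This proves Theorem 1. ∎

For Corollary 1, let $\Delta$ be the distance from the empirical law to $\lambda$. Take $\epsilon_0$ from Theorem 1 for the parameters $\mu/2$ and $\rho/2$. By (3), except with probability $Me^{-cr}$,

$$\Delta\le\tfrac12\min\{\mu,\ \rho,\ \mu\epsilon_0\}.$$

On this event, the empirical forecast satisfies both assumptions with those parameters and has error at most $2\Delta/\mu\le\epsilon_0$. Its loss is then at most $M\Delta$. Otherwise, the loss is at most $T$. The result follows from $\mathbf E\Delta\le\sqrt{n/r}$. ∎

### A.5. Proof of Theorem 2

**Positivity of $\epsilon^*$.** Compare each term of (2) with its value at $\lambda=\hat\lambda$. By Lemma 1(b), the left side is at least

$$\alpha\lambda_j^\circ+(1-\alpha)(\hat\lambda_j-2q\kappa\epsilon).$$

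Hence, $\epsilon^*\ge\mu/(2q\kappa)$.

**Part (i).** We show that the guarded control loses at most $M/\sqrt w$ on $\mathcal P(\bar\epsilon,\nu)$. This gives the bound $M(\nu^{1/3}+T^{-1/2})$. The bound $M\epsilon$ follows from Theorem 1 if $\epsilon\le\epsilon_0$, and from the bound just stated if $\epsilon>\epsilon_0$. Bounded values of $T$ are absorbed into $M$, so assume that $w+K\le T$.

Put

$$\sigma=1-\epsilon'/\epsilon'',\qquad\eta=\frac{\sigma\mu}{2q},\qquad x^*=x(N(T)),$$

and require $K_1\ge1/\eta$.

*Step 1: The first phase builds a slack plan.* For $1\le t\le t_0$ and $s=T-t$, let $\Omega_t$ be the event that

$$\lambda^\circ:=\frac{N(t)+\sigma s\hat\lambda}{t+\sigma s}\in\mathcal U_{\epsilon''}\qquad\text{and}\qquad\frac{N(T)-N(t)}s\in\mathcal U_{\epsilon'}.$$

The first condition can fail only if some $N_j(t)$ differs from its mean by more than

$$\big[\epsilon''(t+\sigma s)-\bar\epsilon t\big]\mu\ge(\epsilon''-\epsilon')\mu T.$$

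The second can fail only if some coordinate of the remaining demand differs from its mean by more than $(\epsilon'-\bar\epsilon)\mu s$. By (3), $\mathbf P(\Omega_t^c)\le Me^{-cs}$.

Suppose that $\Omega_t$ holds, and let $j=J_t$. Every $\lambda\in\mathcal U_{\epsilon'}$ equals $\sigma\hat\lambda+(1-\sigma)\lambda''$ for some $\lambda''\in\mathcal U_{\epsilon''}$. With $\alpha=(t+\sigma s)/T$, we then have

$$N(t)+s\lambda=T\big[\alpha\lambda^\circ+(1-\alpha)\lambda''\big].$$

Since $\epsilon''$ is tolerable,

$$\sum_{a\in\mathcal A_j}\ell_a(t)\ge T\alpha\lambda_j^\circ\ge N_j(t)+\sigma\mu s.$$

On the other hand, $\sum_{a\in\mathcal A_j}y_a(t-1)=N_j(t)-1$. The selected action therefore has $\ell_a(t)-y_a(t-1)\ge2\eta s$. The second condition in $\Omega_t$ gives $x_a^*\ge\ell_a(t)$. As $\eta s\ge1$,

$$y_a(t-1)+1\le x_a^*-\eta s.$$

By induction, if $\Omega_1,\dots,\Omega_t$ all hold, then every selected action fits and $y(t)$ is $\eta(T-t)$-slack for $N(T)$.

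Let $\tau$ be the first $t\le t_0$ at which $\Omega_t$ fails. Set $R=T-\tau+1$ if there is such a time, and $R=0$ otherwise. We have $y(\tau-1)\le x^*$ in the first case and $y(t_0)\le x^*$ in the second. Consequently,

$$V(N(T))-f'y(t_0)\le K+R,\qquad\mathbf ER\le\sum_{s\ge K}(s+1)Me^{-cs}\le M'e^{-c'K}.\tag{7}$$

*Step 2: The estimate is accurate.* Let $\Delta=\max_{t>t_0}\|\lambda_t-\tilde\lambda\|$. It is $\Im_{t_0}$-measurable because the true rates are deterministic. We have

$$\Delta\le\|\tilde\lambda-\mathbf E\tilde\lambda\|+\nu(w+K).$$

The first term has second moment at most $n/w$. Also, $K\le Mw$ and $\nu\le(3/w)^{3/2}$. Thus,

$$\mathbf E\Delta^2\le M/w.\tag{8}$$

*Step 3: The plan is good for the new forecast.* Define $U$, $W$, $\delta$, and $G=G_{t_0}$ using $\tilde\lambda$. Since $W_{t_0}(N(t_0))\le V(N(T))+K$, inequality (7) gives $G\le2K+R$. In particular, $G\le3R$ whenever $R>0$.

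Take $\beta$ from Lemma 2. By (3), the demand in the last $K$ periods is within $\beta K/2$ of its mean, except with probability $Me^{-cK}$. If this holds and $\Delta\le\beta/2$, then

$$\|N(t_0)+K\tilde\lambda-N(T)\|\le\beta K.$$

If also $R=0$, Lemma 2 with $d=N(T)$ gives $G\le Me^{-cK}$. The lemma is a deterministic statement, so it may be applied with this random $d$. Combining the cases gives

$$\mathbf E\big[G\,\mathbf 1\{\Delta\le\beta/2\}\big]\le M_2e^{-2c_2K},\tag{9}$$

where $M_2$ and $c_2$ do not depend on $K_1$.

*Step 4: The final phase.* All true rates are at least $\mu_1=(1-\bar\epsilon)\mu$. Decrease $c_2$ and increase $M_2$ so that Proposition 2 gives $\delta_t\le M_2e^{-2c_2(T-t)}$ for every forecast with entries at least $\mu_1/2$. This bound holds for all $N$ because fares are generic. Let

$$\zeta=\tfrac12\min\{\beta,\ \mu_1,\ c_2\mu_1\}.$$

On $\{\Delta\le\zeta\}$, the forecast $\tilde\lambda$ has entries at least $\mu_1/2$ and errors at most $2\Delta/\mu_1\le c_2$. By Proposition 1, the conditional loss against any control is at most

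$$e^{c_2K}G+\frac{4M_2\Delta}{\mu_1}\sum_{s\ge1}se^{-c_2s}.$$

On $\{\Delta>\zeta\}$, the loss is at most $K+R$ on every path, by (7). This event has probability at most $M/w$, by (8). Taking expectations and using (7)–(9),

$$\mathrm{Loss}\le M\big(e^{-cK}+w^{-1/2}+K/w\big),$$

where $c$ does not depend on $K_1$. Choosing $K_1\ge1/c$ makes this at most $M/\sqrt w$.

**Part (ii).** Since $\epsilon$ is not tolerable, there are $\alpha$, $\lambda^\circ$, $j$, and vectors $\lambda^a\in\mathcal U_\epsilon$ for $a\in\mathcal A_j$ such that

$$\gamma:=\alpha\lambda_j^\circ-\sum_{a\in\mathcal A_j}\bar x_a(d^a)>0,\qquad\text{where }d^a=\alpha\lambda^\circ+(1-\alpha)\lambda^a.$$

In *scenario $a$*, the rates equal $\lambda^\circ$ through period $\lfloor\alpha T\rfloor$. They then move along the segment toward $\lambda^a$ at speed $\nu$ and stay there on arrival. Each scenario belongs to $\mathcal P(\epsilon,\nu)$. Its expected total demand is within $\xi=4/\nu+4$ of $Td^a$.

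Fix a control. The law of $y(\lfloor\alpha T\rfloor)$ is the same in all scenarios, and its type-$j$ entries have expected sum at least $\alpha T\lambda_j^\circ-1$. For $T\ge1/\gamma$, some $a\in\mathcal A_j$ therefore satisfies

$$\mathbf E\,y_a(\lfloor\alpha T\rfloor)\ge x_a(Td^a)+\frac{\gamma T-1}{q}.$$

Let $\bar X=\mathbf E\,y(T)$ in scenario $a$. Action counts never decrease, so Lemma 1(b) gives

$$\big(V(Td^a)-f'\bar X\big)^+\ge\frac{\gamma T-1}{q\kappa}-\xi.$$

In the same scenario, Lemma 1(c) gives

$$V_{\rm opt}\ge V(Td^a)-|\mathcal A|-\xi-\sqrt{nT}.$$

When $T$ and $\nu T$ are large enough, these inequalities imply a loss of at least $\gamma T/(2q\kappa)$. ∎

### A.6. Proof of Theorem 3

Number the types high, low, and empty as 1, 2, and 3.

**The critical error.** Let $d$ be a probability vector with $d_1,d_3\le1/2$. The normalized LP accepts all high-fare demand, accepts an amount $1/2-d_1$ of low-fare demand, and rejects an amount $1/2-d_3$ of it.

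When all vectors in (2) lie in this region, the condition holds for types 1 and 3. For type 2, its left side equals

$$\alpha\lambda_2^\circ+(1-\alpha)(1-2\epsilon)/3.$$

If $\epsilon\le1/2$, all of $\mathcal U_\epsilon$ lies in the region, so $\epsilon$ is tolerable. If $1/2<\epsilon<1$, take $\lambda^\circ=\hat\lambda$ and $\alpha=1/2$. The formula still applies and (2) fails. Thus, $\epsilon^*=1/2$.

**The lower bound.** We use the standard two-point testing method (Tsybakov 2009).

*Step 1: Two similar laws.* Let $\mathbf P^\pm$ have rates $(1/3\pm\theta_t,\ 1/3,\ 1/3\mp\theta_t)$. With $c_0=1/28$, consider either of the choices

- $\theta=c_0\min\{\epsilon,T^{-1/2}\}$ and $\theta_t=\theta$;
- $\theta=c_0\min\{\epsilon,\nu^{1/3}\}$ and $\theta_t=(\theta-\nu(T-t)/2)^+$.

It suffices to prove a loss of order $\theta$ for each choice. In both cases, the laws belong to $\mathcal P(\epsilon,\nu)$, all rates are at least $1/4$, $\theta_T=\theta$, and $\sum_t\theta_t^2\le3c_0^2$.

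Bounding relative entropy by the chi-square divergence in each period gives $\mathrm{KL}(\mathbf P^+\|\mathbf P^-)\le32\sum_t\theta_t^2$. By Pinsker's inequality, the total variation distance is at most $\sqrt{48}\,c_0<1/4$.

*Step 2: A good control keeps a few units until the end.* Let $Z$ be the number of unsold units plus the number of rejected high-fare requests. Revenue equals $(C+N_1(T)-Z)/2$. We first show that some control has $\mathbf E^+Z\le13$.

Keep a virtual inventory that falls by one at every high-fare request and every low-fare sale. It may become negative. Let $z$ be twice this inventory minus the number of remaining periods, so that $z=0$ initially. Accept high fares whenever possible, and accept low fares exactly when $z>0$. Then $Z=|z_T|/2$.

The process $z$ moves by $\pm1$. Away from zero, it moves toward zero with probability at least $7/12$. Hence,

$$\mathbf E^+(6/5)^{|z_{t+1}|}\le\tfrac{71}{72}\,\mathbf E^+(6/5)^{|z_t|}+\tfrac65.$$

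These expectations stay below $87$. Jensen's inequality gives $\mathbf E^+|z_T|\le25$, which proves the claim.

Now fix any control. If it loses more than $1/2$ under $\mathbf P^+$, we are done. Otherwise, $\mathbf E^+Z\le14$. Let $i$ be its inventory when 112 periods remain. If $i=0$, every later high-fare request contributes to $Z$. If $i\ge112$, every later empty period does. In either case, the conditional mean of $Z$ is at least 28. Therefore,

$$\mathbf P^+(1\le i\le111)\ge1/2.$$

Consider the two laws of the history at this time, including the control's random seed. By Step 1, their common part gives mass at least $1/4$ to the event $\{1\le i\le111\}$.

*Step 3: An unavoidable mistake.* Extend such a history by $i-1$ high-fare requests, then $111-i$ empty periods, and then one low-fare request. This leaves one period. The extension has probability at least $4^{-111}$ under each law.

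Under either law, the loss equals the expected sum of the nonnegative Bellman gaps of the chosen actions, computed for that law. There are two cases along the extension.

- The control rejects a high-fare request. The unit saved can earn at most one, and earns nothing if all later periods are empty. The gap is therefore at least $4^{-112}$ under each law.
- The control meets the low-fare request with exactly one unit. Acceptance earns $1/2$, while the optimal expected revenue after rejection is $1/2\pm\theta$. Either decision has gap $\theta$ under one of the laws.

The two losses consequently sum to at least $4^{-112}\min\{\theta,4^{-112}\}$. One of them is at least a constant times $\theta$. ∎
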